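# Sigmoidal Neural Networks Are Universal with Positive Probability

Claude

*Autonomous unpublished manuscript*

We study recurrent neural networks with the activation function $\sigma(x)=2/(1+e^{-x})-1$. Kilian and Siegelmann constructed a Turing universal network of this kind, whose weights must satisfy exact equations. We show that no equation among the weights is needed. There is a fixed architecture, with a fixed encoding of the input, for which the universal choices of weights and thresholds have positive Lebesgue measure. Thus a network on this architecture with independent Gaussian parameters is universal with positive probability. The simulation is much slower than the tuned one. The theorem extends to a class of smooth sigmoids that includes the logistic function.

## 1. INTRODUCTION

A recurrent sigmoidal network has $N$ neurons with states in $[-1,1]$, updated in parallel by

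$$x_i(t+1)=\sigma\Big(\sum_{j=1}^N w_{i,j}x_j(t)-\theta_i\Big),\qquad \sigma(x)=\frac{2}{1+e^{-x}}-1. \tag{1}$$

An *architecture* specifies $N$ and says which weights and thresholds are present; the others are $0$. Those present are its *parameters*. They are separate real variables, so an architecture cannot require two of them to be equal.

Let $\delta$ be a recursive function that assigns a rational initial state to each Turing machine $M$ and input $\alpha$. A parameter vector is *universal for* $\delta$ if, for all $M$ and $\alpha$, the network started at $\delta(M,\alpha)$ behaves as follows.

- If $M$ halts on $\alpha$, then $x_1(t)>\frac34$ for all large $t$.
- Otherwise $x_1(t)<\frac14$ for all $t$.

We ask how large the set of universal parameter vectors can be.

### 1.1. *Previous Work*

Siegelmann and Sontag [18] proved universality for the saturated linear activation, and Koiran [11] treated other activations that are eventually constant. Such neurons can be switched off exactly. A sigmoidal neuron cannot, and every input always has some effect on it.

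Kilian and Siegelmann [10] overcame this by cancellation, and theirs is the work closest to ours. Their counters subtract the outputs of two neurons with matching parameters, and are multiplied by gains that must be exact reciprocals. These requirements confine the construction to a set of measure zero. The recent characterization of primitive recursion by Bournez [2], which covers general bounded activations, also uses exactly specified weights. Bates [1] lists the tolerance of Turing simulations to perturbed weights as an open question.

Robustness is known in other settings. Sigmoidal networks simulate finite automata stably [15], and analytic maps simulate Turing machines robustly on an unbounded state space [6]. There are also negative results. Noise at every step reduces bounded networks to finite automata [13]. Cotler and Rezchikov [5] rule out robust step-by-step universality for Axiom A systems, and conjecture the same for generic smooth maps. We know of no earlier proof that an architecture with a smooth, strictly increasing sigmoid is universal on a set of parameters of positive measure.

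### 1.2. *The Results of This Paper*

We give an architecture and an encoding $\delta$ for which the universal parameter vectors have positive Lebesgue measure (Theorem 2). The encoding does not depend on the parameters, and each universal vector works for all machines and inputs.

It follows that parameters drawn from any distribution with an everywhere positive density are universal with positive probability. By the Lebesgue density theorem, there are also boxes of parameters in which the proportion of universal networks is as close to $1$ as we like. In particular, the undecidability established in [10] cannot be removed by discarding a null set of exceptional networks.

Two features of [10] are given up. Our simulation contains a blind search and does not retain the time bound $2^{O(T)}$ for $T$ machine steps. Also, on a halting input, $x_1$ may take values between $\frac14$ and $\frac34$ before it settles above $\frac34$. Any such value already certifies halting. As in [10], the model is noiseless.

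### 1.3. *Techniques Used*

With random weights, no two parts of a network are equal. A single part, however, is equal to itself at different times. A ring of $k$ layers runs $k$ interleaved orbits of exactly the same map, whatever its weights are. This is the slowdown transformation of circuit design [12].

We cannot steer these orbits by comparing them, since feedback from the comparison would disturb them unequally. Instead, each orbit takes its commands from its own chaotic variable. A finite automaton watches all the orbits and accepts if the commands happen to form a correct computation. Finite-state verification of counter machine histories appears in [4], and computation by the words that occur in an itinerary is studied in [17].

As in the alarm clock machines of [10], a counter is a lag between two clocks. Our clocks are *hourglasses*: two orbits are drawn together for $n$ steps and then driven apart, until they separate visibly after $m$ further steps. We do not know how $m$ depends on $n$. We show that the dependence is the same for all hourglasses to within two steps, and a congruence modulo $3$ then makes the clocks agree exactly.

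Finally, the input must survive every wrong guess. We keep it as the distance between two orbits of a circle map. Herman's theorem shows that this distance is roughly preserved for a set of parameters of positive measure.

Section 2 shows how to compute with hourglasses. Section 3 builds them from imprecisely known smooth maps, and Section 4 realizes these maps in a network. Section 5 treats other sigmoids.

## 2. HOURGLASS MACHINES

Fix a recursive enumeration $(M_e,\alpha_e)$, $e\ge1$, in which every pair of a machine and an input occurs infinitely often. Put

$$K=\{e: M_e\text{ halts on }\alpha_e\},\qquad S_e=6\cdot4^e.$$

Counter machines simulate Turing machines [14]. Hence there is a deterministic machine $\mathscr C$, with counters $c_1,\dots,c_\kappa$ initially zero, that enumerates $K$ in the following sense. It has an *announcing* state, and the values of $(c_1,c_2)$ at its visits to that state are exactly the pairs $(4^e,4^{e+1})$ with $e\in K$. In one step it tests its counters for zero and changes each by at most $1$.

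We represent a computation of $\mathscr C$ by a reference clock $0$ and one clock for each counter.

**DEFINITION 2.1.** A *timetable* consists of states $q_0,\dots,q_J$ of $\mathscr C$ and integer intervals $[a_{ij},b_{ij})$ of lengths $n_{ij}\ge1$, for $0\le i\le\kappa$ and $0\le j\le J$, such that:

- **(T1)** The intervals with $j=0$ coincide and have length $12$. The state $q_0$ is initial and $q_J$ is announcing.
- **(T2)** For $j<J$, take the instruction of $\mathscr C$ in state $q_j$ when the zero counters are those $i\ge1$ with $b_{ij}=b_{0j}$. It leads to $q_{j+1}$, and $a_{i,j+1}=b_{ij}+3d_{ij}$. Here $d_{ij}$ is the change it makes to counter $i$, and $d_{0j}=0$.
- **(T3)** We have $b_{ij}\equiv b_{0j}\pmod 3$ and $b_{ij}\ge b_{0j}$. If $j<J$, then $b_{ij}<b_{0,j+1}$.

Its *output* is the pair $(b_{1J}-b_{0J},\,b_{2J}-b_{0J})$.

**DEFINITION 2.2.** A *calibration* is a set $R$ of pairs of positive integers such that $(n,m)\in R$ implies $m\ge2n$, and $(n,m),(n,m')\in R$ implies $|m-m'|\le2$. A timetable *obeys* $R$ if $(n_{ij},n_{i,j+1})\in R$ for all $i$ and all $j<J$.

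The outputs do not depend on which calibration is used.

**THEOREM 1.** *Let $R$ be a calibration.*

(a) *Every timetable obeying $R$ has output $(S_e/2,2S_e)$ for some $e\in K$, and $2S_e\le n_{0J}$.*

(b) *Suppose $(n,\varphi(n))\in R$ for all $n\ge1$. For each $e\in K$ there is a timetable with output $(S_e/2,2S_e)$ in which $n_{i,j+1}=\varphi(n_{ij})$ throughout.*

*Proof.* Let $c_i(j)$ be the value of counter $i$ after $j$ steps, and put $c_0(j)=0$.

(a) We show by induction that $q_j$ is the state after $j$ steps, that $n_{ij}=n_{0j}$, and that $b_{ij}-b_{0j}=3c_i(j)$. For $j=0$ this is (T1).

If it holds for $j$, the zero tests in (T2) are correct. So $q_{j+1}$ is correct and $a_{i,j+1}-a_{0,j+1}=3c_i(j+1)$. By (T3), $n_{i,j+1}\equiv n_{0,j+1}\pmod3$. These two lengths differ by at most $2$, because $n_{ij}=n_{0j}$. They are therefore equal, which completes the induction.

The output is $(3c_1(J),3c_2(J))$, which has the required form. Moreover $3c_2(J)\le3J\le12\cdot2^J\le n_{0J}$.

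(b) Let $e$ be announced at step $J$. Give clock $0$ consecutive intervals of lengths $12,\varphi(12),\varphi(\varphi(12)),\dots$. Translate its $j$th interval by $3c_i(j)$ to get the $j$th interval of clock $i$. Conditions (T1) and (T2) are immediate, and (T3) follows from $3c_i(j)\le3j<n_{0,j+1}$. ∎

## 3. SIMULATING HOURGLASSES WITH IMPRECISE MAPS

Let $\mathbb B\subset(-1,1)^2$ be the closed disk with center $(0,-2\varrho)$ and radius $3\varrho$. The small number $\varrho$ is chosen in Section 4. Let $\mathbb A\subset\mathbb B$ be the annulus of points

$$\varrho\big((2+r)\sin2\pi\xi,\ (2+r)\cos2\pi\xi-2\big),\qquad \xi\in\mathbb R/\mathbb Z,\quad |r|\le1.$$

On $\mathbb A$ we use the coordinates $(\xi,r)$ and the maximum norm. We write $\xi(v)$ for the first coordinate of a point or vector $v$. The *gap* between two points is the distance between their angles $\xi$ in $\mathbb R/\mathbb Z$. A vector is *flat* if $|v|=|\xi(v)|$.

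Our system has a *guesser* $g\in\mathbb A$, an *hourglass* variable $h\in\mathbb B$, an *oscillator* $o\in\mathbb A$ and a *reader* $y\in\mathbb B$. It evolves by

$$(g,h,o,y)\mapsto\big(G(g),\,H(h,g),\,O(o),\,Y(y,o,g)\big).$$

There are four commands, $+$, $-$, $\mathsf F$ (fill) and $\mathsf D$ (drain), numbered $1$ to $4$. Taking $\xi(g)\in[-\frac12,\frac12)$, we say that $g$ *shows* command $c$ if $|1000\,\xi(g)-c|\le0.2$. It *clearly shows* $c$ if this holds with $0.1$ in place of $0.2$. The intended behavior is

$$
\begin{aligned}
G(g)&\approx(1000\,\xi(g),0),\\
O(o)&\approx(\xi(o),0),\\
H(h,g)&\approx(\pm\tfrac1{100},0)&&\text{if $g$ shows }\pm,\\
H(h,g)&\approx(\xi(h)/8,0)&&\text{if $g$ shows }\mathsf F,\ h\in\mathbb A,\ |\xi(h)|\le\tfrac14,\\
H(h,g)&\approx(2\xi(h),0)&&\text{if $g$ shows }\mathsf D,\ h\in\mathbb A,\\
Y(y,o,g)&\approx(\xi(o),0)&&\text{if $g$ shows }\mathsf F,\\
Y(y,o,g)&\approx(2\xi(y),0)&&\text{if $g$ shows }\mathsf D,\ y\in\mathbb A.
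\end{aligned}\tag{2}
$$

An *$\varepsilon$-system* is a smooth self-map of $\mathbb A\times\mathbb B\times\mathbb A\times\mathbb B$ of the above form with two properties. In each line of (2), the value lies in $\mathbb A$ and the error is at most $\varepsilon$. Where all arguments lie in $\mathbb A$, the derivatives of the error of orders $1$ to $4$ also have norm at most $\varepsilon$.

Throughout, $\varepsilon$ is a sufficiently small absolute constant, $\lambda=1/500$, and the constants in $\mathcal O(\cdot)$ are absolute. To subtract orbits we lift angles to $\mathbb R$, using the formulas (2) plus their small errors. The regions involved lift to convex sets, so the mean value theorem applies.

**LEMMA 3.1.** *Let $Q_t$ be $2\times2$ matrices with $\|Q_t-\operatorname{diag}(c_t,0)\|\le\varepsilon$, where $\frac18\le c_t\le1000$. Then $Q_t$ maps flat vectors to flat vectors, multiplying the first coordinate by a factor within $\varepsilon$ of $c_t$. Put $A_0=1$ and $A_t=\xi(Q_{t-1}\cdots Q_0(1,0))$. If $v_{t+1}=Q_tv_t+E_t$, then for $t\ge1$*

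$$|v_t-(A_t\xi(v_0),0)|=\mathcal O(A_t)\Big(\varepsilon|v_0|+\sum_{s<t}\frac{|E_s|}{A_s}\Big).$$

*Proof.* For flat $v$, the vector $Q_tv$ is within $\varepsilon|\xi(v)|$ of $(c_t\xi(v),0)$. This gives the first assertion. It also gives $A_{t+1}\ge A_t/9$ and $Q_{t-1}\cdots Q_0(1,0)=A_t(1,\pi_t)$ with $|\pi_t|\le9\varepsilon$.

Write $v_t=\mu_tA_t(1,\pi_t)+\beta_t(0,1)$, so that $\mu_0=\xi(v_0)$ and $|\beta_0|\le|v_0|$. Put $f_t=\beta_tQ_t(0,1)+E_t$. Then

$$|f_t|\le\varepsilon|\beta_t|+|E_t|,\qquad|\mu_{t+1}-\mu_t|\le|f_t|/A_{t+1},\qquad|\beta_{t+1}|\le2|f_t|.$$

Hence $X=\sum_{s<t}|f_s|/A_s$ satisfies $X\le\varepsilon|v_0|+18\varepsilon X+\sum_{s<t}|E_s|/A_s$. The estimate follows from $|\mu_t-\mu_0|\le9X$ and $|\beta_t|\le18A_tX$. ∎

### 3.1. *Guessers*

**LEMMA 3.2.** *In every $\varepsilon$-system:*

(a) *If two guesser orbits show the same commands at times $0,\dots,T-1$, then $|g_t-g'_t|=\mathcal O(\lambda^t+\lambda^{T-t})$ at these times.*

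(b) *Every infinite sequence of commands is shown by some orbit.*

(c) *Almost every initial point in $\mathbb A^p$ is* exhaustive: *for any $p$ finite command words, there is a common time from which the $p$ orbits clearly show the respective words.*

*Proof.* (a) Put $\gamma_t=|g_t-g'_t|\le2$, with angles in $[-\frac12,\frac12)$. The angles differ by at most $0.4/1000$, so their lifted images differ by less than $\frac12$ and no wraparound occurs. For $0<t<T-1$, the angular difference at time $t$ is thus at most $(\gamma_{t+1}+\varepsilon\gamma_t)/1000$, and the radial difference is at most $\varepsilon\gamma_{t-1}$. Hence $\gamma_t\le\lambda\max(\gamma_{t-1},\gamma_{t+1})$. Iteration gives $\gamma_t\le2\lambda^{\min(t,T-1-t)}$.

(b) Fix $r$, and let $\xi_t(s)$ be the lifted angle of $G^t(s,r)$. By Lemma 3.1, $\xi'_t>0$ and $999\le\xi'_{t+1}/\xi'_t\le1001$. A *cell of level $t$* is an interval that $\xi_t$ maps onto an integer translate of $[-\frac12,\frac12]$. These cells tile the circle, and their lengths tend to $0$ as $t$ grows.

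Suppose $\xi_t$ maps an interval onto the arc where some command is clearly shown, modulo $1$. Then the image of this interval under $\xi_{t+1}$ covers $[-0.09,0.09]$ modulo $1$, which contains all four such arcs. By induction, for any word of length $\ell$, each cell $I$ of level $t$ contains a closed interval $I'$ of points that clearly show the word from time $t$, with

$$|\xi_t(I')|\ge0.2\cdot1001^{-\ell}.$$

The intervals for successive prefixes of an infinite sequence are nested, which proves (b).

(c) We first bound $|I'|/|I|$ from below. Take $s\in I'$, put $A_i=\xi_i'(s)$, and let $|u|\le2/A_t$. The vectors $v_i=G^i(s+u,r)-G^i(s,r)$ satisfy $v_{i+1}=Q_iv_i+E_i$, where $Q_i$ is the Jacobian along the orbit of $(s,r)$ and $|E_i|\le\varepsilon|v_i|^2$.

Let $j\le t$. If $|v_i|\le2A_i|u|$ for $i<j$, then $\sum_{i<j}|E_i|/A_i=\mathcal O(\varepsilon|u|)$. Lemma 3.1 gives

$$v_j=(A_ju,0)+\mathcal O(\varepsilon A_j|u|),$$

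so by induction this holds for $j=t$. Consequently $I$ lies within $2/A_t$ of $s$, and $|I'|\ge|\xi_t(I')|/(2A_t)$. Thus $|I'|/|I|\ge c(\ell)>0$, independently of $t$ and $I$.

Now fix $p$ radii and $p$ words, padded to a common length $\ell$. Let $Z$ be the set of tuples of angles for which the words never occur together. It fills at most the fraction $1-c(\ell)^p$ of any product of cells of a common level. If $V\supset Z$ is open, the products of level $t$ contained in $V$ exhaust $V$ as $t\to\infty$. Hence $|Z|\le(1-c(\ell)^p)|V|$, and so $|Z|=0$. Take the union over all words and integrate over the radii. ∎

### 3.2. *Hourglasses*

Two orbits perform an *$(n,m)$-run from time $0$* if their guessers show $+$ and $-$ respectively at time $-1$, and both show $\mathsf F^n\mathsf D^m$ from time $0$. Let $\Delta_t$ be the gap between their hourglass variables, for $0\le t\le n+m$. Runs from other times are defined by translation.

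**LEMMA 3.3.** *Every $\varepsilon$-system has a calibration $R$, and a function $\varphi$ on the positive integers with graph in $R$, such that:*

(a) *If an $(n,m)$-run has all $\Delta_t\le0.081$ and $\Delta_{n+m}\ge0.019$, then $(n,m)\in R$.*

(b) *Every $(n,\varphi(n))$-run has all $\Delta_t\le0.079$ and $\Delta_{n+\varphi(n)}\ge0.021$.*

*Proof.* For each $n$ fix a reference orbit $(\bar g_t,\bar h_t)$ that shows $\mathsf F^n\mathsf D\mathsf D\cdots$ and has $\bar h_0=(0,0)$. Let $Q_t$ be the Jacobian of $H$ with respect to $h$ along this orbit. Let $A_t=A_t^{(n)}$ be as in Lemma 3.1. The ratio $A_{t+1}/A_t$ lies in $[\frac19,\frac17]$ for $t<n$, and in $[1.9,2.1]$ afterwards. Define

$$R=\{(n,m):0.9\le A^{(n)}_{n+m}\le4.1\},\qquad\varphi(n)=\min\{m\ge1:A^{(n)}_{n+m}\ge1.5\}.$$

Since $1.9^3>4.1/0.9$ and $(2.1^2/7)^n<0.9$, the set $R$ is a calibration. Since $1.5\cdot2.1=3.15$, it contains the graph of $\varphi$.

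Consider any $(n,m)$-run, and let $n\le T\le n+m$ be such that $A_t\le10$ for all $t\le T$. We claim that

$$\Delta_t=A_t/50+\mathcal O(\varepsilon)\qquad(0\le t\le T).\tag{3}$$

For either orbit of the run put $v_t=h_t-\bar h_t$, so that $v_0=(\pm\frac1{100},0)+\mathcal O(\varepsilon)$. While filling, all these orbits stay in $|\xi|\le\frac14$. Taylor's theorem gives $v_{s+1}=Q_sv_s+E_s$ with $|E_s|\le\varepsilon(|v_s|^2+|g_s-\bar g_s|)$.

Suppose that $|v_s|\le A_s+\lambda^{T-s}$ for $s<t$; this is true for $s=0$. By Lemma 3.2(a),

$$|E_s|=\mathcal O(\varepsilon)\big(A_s^2+\lambda^s+\lambda^{T-s}\big).$$

Comparison with geometric series gives

$$\sum_{s<t}A_s=\mathcal O(1),\qquad\sum_{s<t}\frac{\lambda^s}{A_s}=\mathcal O(1),\qquad A_t\sum_{s<t}\frac{\lambda^{T-s}}{A_s}=\mathcal O(\lambda^{T-t}).$$

So Lemma 3.1 yields $v_t=(\pm A_t/100,0)+\mathcal O(\varepsilon)(A_t+\lambda^{T-t})$. This continues the induction, and subtracting the two estimates proves (3).

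For (a), take the largest admissible $T$. By (3), $A_T\le4.1$, so $A_{T+1}<10$. Maximality forces $T=n+m$, and (3) also gives $A_{n+m}\ge0.9$. For (b), all the $A_t$ involved are at most $3.15$ and the last is at least $1.5$, so (3) applies directly. ∎

### 3.3. *Storing and Reading the Input*

Two oscillator orbits *store* the integer $S$ if their difference $u_t$ is flat and

$$2^{-1.2S}\le|u_t|\le2^{-0.8S}\qquad\text{for all }t\ge0.$$

We use Herman's theorem [8]: *there is a Borel set $\mathcal H\subset\mathbb R$ of full measure such that every orientation-preserving $C^3$ circle diffeomorphism with rotation number in $\mathcal H$ is conjugate to a rotation by a $C^1$ diffeomorphism.* The next proof combines the standard graph transform [9] with a measure argument from [7].

**LEMMA 3.4.** *Let $O_\tau$, $-1\le\tau\le1$, be a smooth family of oscillator maps of $\varepsilon$-systems. Suppose $O_{-1}$ decreases every angle and $O_1$ increases every angle. Then for each $\tau$ in a set of positive measure, and all sufficiently large $S$, any two orbits with $u_0$ flat and $2^{-1.05S}\le|u_0|\le2^{-0.95S}$ store $S$.*

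*Proof.* Consider functions $\psi:\mathbb R/\mathbb Z\to[-1,1]$ whose first four derivatives are continuous and bounded by $1$. The map $s\mapsto\xi(O_\tau(s,\psi(s)))$ is $\mathcal O(\varepsilon)$-close to the identity in $C^4$. So $O_\tau$ maps the graph of $\psi$ onto the graph of a function $\mathcal T_\tau\psi$ of $C^4$ norm $\mathcal O(\varepsilon)\le1$.

A point at vertical distance $d$ from the first graph is sent to within $\varepsilon d$ of a point of the second, and hence to vertical distance at most $2\varepsilon d$ from it. Thus $\mathcal T_\tau$ is a contraction in the uniform norm. Its iterates converge uniformly, and by the Arzelà–Ascoli theorem in $C^3$, to a function $\psi_\tau$ with invariant graph. On this graph $O_\tau$ acts by a $C^3$ circle diffeomorphism $f_\tau$, which we lift close to the identity.

Likewise $\|\mathcal T_\tau\psi-\mathcal T_{\tau'}\psi\|_\infty\le2\|O_\tau-O_{\tau'}\|_\infty$. So $\psi_\tau$ and $f_\tau$ are Lipschitz in $\tau$ in the uniform norm. The rotation number $\rho(\tau)$ of $f_\tau$ is continuous, and $\rho(-1)<0<\rho(1)$. Hence $Z=\rho^{-1}(\mathcal H)$ has an image under $\rho$ of positive measure.

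For $\tau\in Z$, let $\chi$ be a $C^1$ conjugacy with $\chi\circ f_\tau=\chi+\rho(\tau)$. For every $\tau'$, the map $\chi f_{\tau'}\chi^{-1}$ is uniformly within $C_\tau|\tau'-\tau|$ of translation by $\rho(\tau)$. Therefore $|\rho(\tau')-\rho(\tau)|\le C_\tau|\tau'-\tau|$. It follows that $Z$ is a countable union of sets on which $\rho$ is Lipschitz. Lipschitz maps preserve null sets, so $Z$ has positive measure.

Fix $\tau\in Z$. By Lemma 3.1, applied to averaged Jacobians, $u_t$ stays flat and $2^{-1.1S}\le|u_t|\le2^{-0.9S}$ for $t\le S$. At time $t$ each orbit is within vertical distance $2(2\varepsilon)^t$ of the invariant graph, so

$$\xi(o_{t+1})=f_\tau(\xi(o_t))+\mathcal O(8^{-t}).$$

The quantity $\chi(\xi(o_t))-\chi(\xi(o'_t))$ therefore changes by at most $C'_\tau8^{-S}$ in total after time $S$. Since $\chi$ is bi-Lipschitz, the required bounds hold for all $t$ once $S$ is large. ∎

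**LEMMA 3.5.** *There is an absolute constant $S_*$ with the following property. Suppose the oscillators of two orbits store $S\ge S_*$, and both guessers show $\mathsf F^n\mathsf D^m$ from time $0$, where $1\le m\le n$. Let $\Delta_j$ be the gap between the readers at time $n+j$. Then $\Delta_j\le0.01$ for $0\le j\le\min(m,S/2)$. If $m\ge2S$, then $\Delta_j\ge0.1$ for some $0\le j\le2S$.*

*Proof.* Let $v_t$ be the difference of the readers, and put $W_t=|u_t|+\lambda^t+\lambda^{n+m-t}$. The ratio $\xi(u_{t+1})/\xi(u_t)$ is within $\varepsilon$ of $1$, so $W_t=\mathcal O(W_{t+1})$.

By (2), $v_1=(\xi(u_1),0)+\mathcal O(\varepsilon)W_1$, since $W_1\ge\lambda$. For $1\le t<n$, (2) and Lemma 3.2(a) give

$$v_{t+1}=(\xi(u_t),0)+\mathcal O(\varepsilon)(|v_t|+W_t).$$

By induction $|v_t|\le2W_t$ for $1\le t\le n$, and $v_n=(\xi(u_n),0)+\mathcal O(\varepsilon)W_n$.

While draining, $v_{t+1}=Q_tv_t+\mathcal O(\varepsilon)W_t$, where the averaged Jacobian $Q_t$ is within $\varepsilon$ of $\operatorname{diag}(2,0)$. Apply Lemma 3.1 from time $n$, so that $1.9\le A_{j+1}/A_j\le2.1$. We obtain

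$$\xi(v_{n+j})-A_j\xi(u_n)=\mathcal O(\varepsilon)A_j\sum_{i\le j}\frac{W_{n+i}}{A_i}=\mathcal O(\varepsilon)\big(A_j|u_n|+A_j\lambda^n+1\big).$$

As $j\le m\le n$, we have $A_j\lambda^n\le1$. With $X_j=A_j|u_n|$, this says

$$|\xi(v_{n+j})|=X_j+\mathcal O(\varepsilon)(X_j+1).$$

For $j\le S/2$ we have $X_j\le(\sqrt{2.1}\cdot2^{-0.8})^S$, which is below $0.005$ for large $S$. If $m\ge2S$, then $X_{2S}\ge(1.9^2\cdot2^{-1.2})^S>1$. In that case some $X_j$ with $j\le2S$ lies in $[0.15,0.32]$, and the corresponding gap exceeds $0.1$. ∎

### 3.4. *Verification by a Finite Automaton*

Take $p=2+6(\kappa+1)$ orbits of one $\varepsilon$-system, called *tracks*. Tracks $1$ and $2$ hold the input. The others form pairs $P(i,b)$, with $0\le i\le\kappa$ and $b\in\mathbb Z/3\mathbb Z$.

Extend the angle $\xi$ radially to the plane, with an arbitrary value at the center of $\mathbb B$. Choose $\eta>0$ so that moving a point of $\mathbb A$ by at most $2\eta$ in each Cartesian coordinate changes its angle by less than $10^{-5}$. Let $\Gamma$ be a finite $\eta$-net of $[-1,1]^8$ in the Cartesian maximum norm. An *$\eta$-transcript* is a finite word over $\Gamma^p$ whose letters are within $\eta$ of the states of the tracks at times $0,1,2,\dots$. Define $2\eta$-transcripts likewise.

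Gaps and commands can be read from the letters of any word over $\Gamma^p$. For commands we now use the tolerance $0.15$. Let $\mathcal L$ consist of the words for which there is a timetable satisfying the following conditions, with all times mentioned lying inside the word.

- **(V1)** For each $i$ and $j<J$, the pair $P(i,j\bmod3)$ performs an $(n_{ij},n_{i,j+1})$-run from time $a_{ij}$. Its gap is at most $0.08$ throughout and at least $0.02$ at the end.
- **(V2)** Tracks $1$ and $2$ show $\mathsf F$ on $[a_{0J},b_{0J})$ and $\mathsf D$ on $[b_{0J},b_{2J})$. The gap between their readers is at most $0.05$ throughout $[b_{0J},b_{1J}]$, and exceeds $0.05$ somewhere in $[b_{0J},b_{2J}]$.

The language $\mathcal L$ does not depend on the $\varepsilon$-system.

**LEMMA 3.6.** *The language $\mathcal L$ is regular. Suppose the oscillators of tracks $1$ and $2$ store $S_e\ge S_*$.*

(a) *If some $2\eta$-transcript is in $\mathcal L$, then $e\in K$.*

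(b) *If $e\in K$ and the guessers are exhaustive, then every sufficiently long $\eta$-transcript is in $\mathcal L$.*

*Proof.* Mark each position $b_{ij}$ with $i$. Label $b_{0j}$ also with $q_j$, the numbers $d_{ij}$, and $j\bmod3$. By (T3), the marks of round $j$ are those from $b_{0j}$ up to, but excluding, the next mark of clock $0$. Every other relevant time is at a bounded offset from a mark, determined by the labels. In particular, the run in (V1) ends at $b_{i,j+1}-3d_{ij}$.

The conditions thus involve only order, bounded offsets, congruences modulo $3$, and properties of single letters. So the existence of a timetable is expressible in monadic second-order logic on words. Every language definable in this logic is regular [3].

(a) The commands read from the transcript are really shown, and the gaps read from it are correct to within $0.001$. By Lemma 3.3(a), the timetable obeys $R$. By Theorem 1(a), its output is $(S_{e'}/2,2S_{e'})$ with $e'\in K$, and Lemma 3.5 applies with $n=n_{0J}$ and $m=2S_{e'}$.

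If $e'<e$, then $m\le S_e/2$, so the readers' gap stays at most $0.01$ while draining. If $e'>e$, then $2S_e\le S_{e'}/2$, so this gap reaches $0.1$ by time $b_{1J}$. Both conclusions contradict (V2). Hence $e=e'$.

(b) Take the timetable of Theorem 1(b), with $\varphi$ from Lemma 3.3. The commands that it requires do not conflict. Indeed, the run of round $j$ ends at $b_{ij}+n_{i,j+1}$. The next run on the same pair, if there is one, needs its first command at

$$a_{i,j+3}-1\ge b_{ij}+n_{i,j+1}+n_{i,j+2}-10,$$

which is later. Since the guessers are exhaustive, they clearly show all the commands required by some translate of the timetable. Lemmas 3.3(b) and 3.5 then give (V1) and (V2) for every sufficiently long $\eta$-transcript. ∎

## 4. UNIVERSAL NETWORKS HAVE POSITIVE MEASURE

We can now prove our main result.

**THEOREM 2.** *There are an architecture and a recursive encoding $\delta$ such that the parameter vectors universal for $\delta$ have positive Lebesgue measure. All but two neurons of the architecture have thresholds. One fixed coordinate of $\delta(M,\alpha)$ is a power of $\frac12$, and the others are constants in $\{-1,0,1\}$.*

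The network consists of a ring that carries the tracks, seed neurons that start the guessers, and a monitor that recognizes $\mathcal L$. We use the following approximation theorem [16, Theorem 4.1]: *if $\sigma$ is smooth and not a polynomial, every smooth function on $\mathbb R^d$ can be approximated by linear combinations of functions $\sigma(w\cdot x-\theta)$, uniformly on a given compact set together with its derivatives up to a given order.*

*The Ring.* Let $k=p+2$. The ring has layers $L_0,\dots,L_{k-1}$, each feeding the next, with $L_k=L_0$. Every layer except $L_1$ has eight neurons, for the Cartesian coordinates of $g,h,o,y$.

The layer $L_1$ has one block for each of $G,H,O,Y$. A block reads only the arguments of its map in $L_0$, and feeds only the corresponding two neurons of $L_2$. For $2\le i<k$, each neuron of $L_i$ feeds only its counterpart in $L_{i+1}$, with nominal weight $1$ and nominal threshold $0$. The two oscillator neurons of $L_{k-1}$ have no thresholds.

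Nominally, the inputs to $L_2$ reach $L_0$ through the $(k-1)$-fold iterate of $\sigma$. This iterate is a diffeomorphism from $\mathbb R$ onto an open interval $I$ containing $0$. Choose $\varrho$ so that $\mathbb B\subset I^2$.

For each map in (2), the listed regions are disjoint compact sets, and the formulas are smooth near them. A partition of unity extends the formulas to smooth maps on Euclidean space, with values in the disk bounded by the circle $r=0$. For the oscillator we use the formula $(\xi(o)+\tau\varepsilon/2,0)$ instead, with $\tau\in[-1,1]$ as an extra argument.

Compose each Cartesian coordinate of these maps with the inverse of the iterate of $\sigma$, and approximate the results in $C^4$. This determines the size of $L_1$ and the nominal parameters of $L_1$ and $L_2$. The argument $\tau$ is absorbed into the thresholds of the oscillator block. We obtain a line segment $\omega(\tau)$ of parameter vectors for the ring.

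Suppose the approximation is close enough and $\zeta_0>0$ is small enough. Then, by compactness, one circuit of the ring is an $\varepsilon$-system for every parameter vector in the open set

$$U=\{\omega(\tau)+\zeta:\ |\tau|\le1,\ |\zeta|<\zeta_0\}.$$

Moreover, for each such $\zeta$, the oscillator maps along $\tau\mapsto\omega(\tau)+\zeta$ satisfy the hypotheses of Lemma 3.4.

*The Seeds.* To each of the $2p$ guesser neurons in $L_3,\dots,L_k$ attach a new neuron, with no incoming edges and with initial value $1$. From time $1$ on, this neuron has a constant value $b\in(-1,1)$, determined by its threshold. Call its outgoing weight $s$ a *seed*.

If the receiving neuron has threshold $\theta$, it behaves as if it had threshold $\theta-sb$ and received the extra input $s(1-b)$ in the first step only. We use these effective thresholds as the coordinates in $U$. This change of variables is a shear and preserves Lebesgue measure.

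*The Initial State.* Start the first oscillator neuron of $L_{k-1}$ at $2^{-S}$, and all other ring neurons at $0$. Let $z(t)$ be the state of $L_0$. For $1\le i\le p$, define track $i$ to be

$$z(i),\ z(k+i),\ z(2k+i),\ \dots.$$

The point $z(i)$ is obtained from the initial state of $L_{k-i}$ by $i$ coordinatewise steps. Shrink $\zeta_0$, restrict the seeds to a small interval around $0$, and take $S$ large. Then the four components of $z(i)$ are near the origin, which is an interior point of $\mathbb A$. The tracks are therefore orbits of one and the same $\varepsilon$-system.

*The Monitor.* The monitor reads $L_0$ and sends nothing back to the ring. Given a word over $\Gamma$, cut it into blocks of $k$ letters. Discard any incomplete final block, and discard the first and last letter of each remaining block. Let $\mathcal L'$ be the set of words for which the result lies in $\mathcal L$. This language is regular.

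The following variant of the usual simulation of automata [14, 15] allows for analog inputs that lie between two letters.

**LEMMA 4.1.** *There is a network with inputs $z(t)\in[-1,1]^8$ and output $x_1$, with a fixed initial state of entries $\pm1$ and a nonempty open set of parameters, for which the following hold.*

- *If some word within $\eta$ of $z(0),\dots,z(t)$ is in $\mathcal L'$, then $x_1(t+3)>\frac34$.*
- *If no word within $2\eta$ of $z(0),\dots,z(t)$ is in $\mathcal L'$, then $x_1(t+3)<\frac14$.*
- *At times $0,1,2$ we have $x_1<\frac14$.*

*Proof.* Take an automaton for $\mathcal L'$ with fewer than $D$ transitions, and put $\mu=1/(100(D+1))$. For a neuron with value $x$ write $\hat x=(x+1)/2$. Call it *on* if $\hat x\ge1-\mu$, and *off* if $\hat x\le\mu$. Choose $\Lambda$ so that a total input of at least $\Lambda/8$ turns a neuron on, and one of at most $-\Lambda/8$ turns it off.

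For each letter $a$ use $16$ *comparators*, with inputs $\Lambda(\frac32\pm(z_i-a_i)/\eta)$. All of them turn on if $|z-a|\le\eta$, and at least one turns off if $|z-a|>2\eta$.

One further neuron has input $-\Lambda$ and initial value $1$. Its value $x$ feeds a *start* neuron through the input $\Lambda(\hat x-\frac12)$. All monitor neurons except the one with input $-\Lambda$ begin at $-1$. So the start neuron is on at time $1$ and off at all other times.

Each transition $(q,a,q')$ has a neuron. Its *predecessors* are the neurons of the transitions into $q$, together with the start neuron if $q$ is initial. Its input is

$$\Lambda\Big(\sum_{\text{predecessors}}\hat x-(D+1)\sum_{\text{comparators of }a}(1-\hat x)-\frac12\Big).$$

This is at least $\Lambda/4$ if some predecessor and all these comparators are on. It is at most $-\Lambda/4$ if one of these comparators is off, or if all predecessors are off.

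By induction, the neuron of a transition is on at time $t+2$ if some word within $\eta$ of $z(0),\dots,z(t)$ has a run ending in that transition. It is off if no word within $2\eta$ has such a run. It is also off at times $0$ and $1$. Give $x_1$ the input $\Lambda(\sum\hat x-\frac12)$, summed over the transitions into accepting states.

All neuron values are bounded. Hence a small enough change of the weights and thresholds changes each total input by less than $\Lambda/8$, and the same induction applies. ∎

*Proof of Theorem 2.* We first show that the input is stored. The oscillator pair of $L_{k-1}$ holds $(2^{-S},0)$ at time $0$. At time $1$ it holds exactly $(0,0)$, whatever the weights are, because it has no thresholds and $L_{k-2}$ starts at zero. The initial oscillators of tracks $1$ and $2$ thus have Cartesian coordinates

$$\big(\sigma(w2^{-S}-\theta),\,\sigma(-\theta')\big)\qquad\text{and}\qquad\big(\sigma(-\theta),\,\sigma(-\theta')\big),$$

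where $w$ is near $1$ and $\theta,\theta'$ are near $0$. At the origin, the horizontal direction is the direction of $\xi$. So for small $\zeta_0$ and large $S$, the difference of these points is flat, with norm between $2^{-1.05S}$ and $2^{-0.95S}$.

For large $n$, let $U_n\subset U$ be the set of parameter vectors for which these two oscillators store $S$ for every choice of $S\ge n$ in the initial state. It is closed in $U$. By Lemma 3.4, for each $\zeta$ the set of $\tau$ with $\omega(\tau)+\zeta\in\bigcup_nU_n$ has positive measure. By Fubini's theorem, the union has positive measure. Fix $n\ge S_*$ such that $U_n$ has positive measure.

Given $(M,\alpha)$, find the least $e$ with $(M_e,\alpha_e)=(M,\alpha)$ and $S_e\ge n$. Let $\delta(M,\alpha)$ be the initial state described above with $S=S_e$. This encoding is recursive and has the stated form.

Now fix ring parameters in $U_n$, monitor parameters in the open set of Lemma 4.1, and any thresholds for the seed neurons. Each of the $2p$ initial Cartesian coordinates of the guessers is a smooth function of its own seed, with positive derivative. It depends neither on the other seeds nor on $S$. By Lemma 3.2(c), the guessers are exhaustive for almost every choice of seeds in the permitted interval.

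For such a choice the network is universal. If $M$ halts on $\alpha$, Lemmas 3.6(b) and 4.1 give $x_1(t)>\frac34$ for all large $t$. If it does not, Lemmas 3.6(a) and 4.1 give $x_1(t)<\frac14$ for all $t$.

The set of universal parameter vectors is Borel, since each $x_1(t)$ is continuous in the parameters. By Fubini's theorem it has positive measure. ∎

## 5. DISCUSSION

The proof uses no algebraic identity of $\sigma$, so it carries over to other sigmoids.

**COROLLARY 5.1.** *Let $\tilde\sigma$ be a smooth function with positive derivative that maps $\mathbb R$ onto $(-1,1)$ or $(0,1)$, with $\tilde\sigma(0)$ rational. Then some architecture of $\tilde\sigma$-neurons is universal, for a fixed recursive encoding, on a set of parameters of positive measure.*

*Proof.* Put $c=\tilde\sigma(0)$. Translate $\mathbb A$ and $\mathbb B$ by $(c,c)$, add $c$ to the initial values in the ring, and give the coordinatewise layers the nominal threshold $c$.

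The two oscillator neurons of $L_{k-1}$ still have no thresholds. They receive the nominal input $-c$ from an added neuron with no incoming edges, which starts at $0$ and has a nonzero constant value afterwards. Count its threshold and outgoing weights among the ring parameters. Start the oscillator neurons of $L_{k-2}$ at $0$ rather than $c$.

The oscillator pair of $L_{k-1}$ then holds $(c+2^{-S},c)$ at time $0$ and exactly $(c,c)$ at time $1$, for all parameters. In Lemma 4.1, if the range is $(0,1)$, put $\hat x=x$ and replace the initial value $-1$ by $0$. The rest of the proof is unchanged. ∎

The corollary covers $\tanh x$, $\frac2\pi\arctan x$ and the logistic function $1/(1+e^{-x})$.

The exactness that earlier constructions place in the values of the weights is supplied here by the wiring. Our networks are therefore not generic among all smooth maps, and Theorem 2 does not conflict with the conjecture of [5]. We do not know whether a fully connected sigmoidal architecture can be universal with positive probability, whether the universal parameters can contain an open set, or whether a simulation with random weights can be made efficient.
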